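\documentclass{article}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath, amssymb, amsthm, algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PTRR}{\textit{PTRR}}
\newcommand{\LE}{\mathrm{LE}}

\title{A Short Proof of the Sharper Competitive Ratio for \\ the Improving Multi-Armed Bandits Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the improving multi-armed bandits problem, a learner divides $T$ pulls among $k$ arms whose rewards grow with use. Blum, Garicano, Ravichandran and Sharma showed that if the reward curves lie above a power curve of exponent $\alpha$, then a thresholded round robin has competitive ratio $O(k^{\alpha/(1+\alpha)})$, which is the best possible order. Their proof sets up a two-parameter recurrence and solves it by induction. We give a direct proof that applies H\"older's inequality once to a Riemann sum. It has no recurrence, induction or optimization step. It covers the same algorithm with the same parameters, and it gives a better constant.
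\end{abstract}

\section{Introduction}

Some options reveal their worth only after we have invested in them. A learning algorithm that looks poor after one epoch, for example, may be the best one after a hundred. The \emph{improving multi-armed bandits} (IMAB) problem \cite{HKR16, PNGK23} models this with $k$ arms, each paying a reward that is a nondecreasing concave function of the number of times it has been pulled.

For general concave curves, Blum and Ravichandran \cite{BR25} showed that the best randomized competitive ratio is $\Theta(\sqrt{k})$ when the horizon is long and the final reward of the best arm is known. Blum, Garicano, Ravichandran and Sharma \cite{BGRS25} refined this for curves that rise quickly at the start. Their algorithm $\PTRR_\alpha$ visits the arms in random order and leaves an arm when its reward falls below a power curve of exponent $\alpha$. Their main theorem \cite[Theorem 3.5]{BGRS25} states that, for suitable $\alpha$, its competitive ratio is $O(k^{\alpha/(1+\alpha)})$, with an explicit constant.

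In this note, we derive that theorem from one observation. With probability at least $1/k$, the next arm is the best one and takes all the time that is left. So the $(1+\alpha)$-th moment of the time \emph{spent on} an arm is at least $1/k$ times that of the time \emph{left} when the arm is reached. H\"older's inequality turns this comparison into the theorem.

\subsection{Our Contributions}
\begin{enumerate}
\item We give a short, self-contained proof of \cite[Theorem 3.5]{BGRS25} (Section~\ref{sec:ratio}). Two displayed inequalities take the place of the four lemmas that set up and solve the recurrence there.
\item The proof gives slightly more than the original statement. The constant $2^{\alpha+3}(1+\alpha)$ improves to $4(1+\alpha)^2$ for $T\ge 2k$, and to $(1+\alpha)^2$ in the limit $T/k\to\infty$.
\end{enumerate}

\textbf{Related Work.} The recurrence method originates in \cite{BR25} and was extended to power thresholds in \cite{BGRS25}. We reuse, and reprove, two elementary facts from those papers: the best arm always passes the threshold test, and an arm earns the area under the threshold for as long as it passes. Li \cite{Li26} obtains the same order of competitive ratio with different algorithms that need less prior knowledge. Appendix~\ref{app:related} compares the arguments and credits the classical source of our use of H\"older's inequality.

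\section{Preliminaries}

We use the model and the definitions of \cite{BGRS25}.

\begin{definition}
An IMAB instance $I$ with horizon $T$ is a list of $k$ nondecreasing functions $f_i:\{0,\dots,T\}\to\mathbb{R}_{\ge0}$ whose increments $f_i(s+1)-f_i(s)$ are nonincreasing in $s$. The $s$-th pull of arm $i$ pays $f_i(s)$.
\end{definition}

\noindent An algorithm has $T$ pulls and sees only the rewards it collects. We write $R$ for its total reward. Fix an arm maximizing $\sum_{s=1}^T f_i(s)$, call it the \emph{best arm}, and denote its curve by $f^*$. The benchmark is
\[
\OPT_T:=\sum_{s=1}^T f^*(s)\le T f^*(T),
\]
and the competitive ratio is the worst case of $\OPT_T/\E[R]$.

\begin{definition}[Lower Envelope and Concavity Envelope Exponent]
For $\beta\in(0,1]$, the condition $\LE(\beta)$ on arm $i$ is that $f_i(s)\ge f_i(T)(s/T)^\beta$ for $0\le s\le T$. The Concavity Envelope Exponent $\beta_I$ is the infimum of those $\beta$ for which all arms meet this condition.
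\end{definition}

\begin{remark}\label{rem:le}
Concavity gives $\LE(1)$. The condition $\LE(\beta)$ weakens as $\beta$ grows and is preserved under limits in $\beta$. Hence all arms satisfy $\LE(\alpha)$ whenever $\alpha\in(0,1]$ and $\alpha\ge\beta_I$.
\end{remark}

\section{Using the Remaining Time}

Section~\ref{sec:family} recalls the algorithm. Section~\ref{sec:ratio} proves its guarantee and records the matching lower bound.

\subsection{Algorithm Family}\label{sec:family}

The algorithm has an exponent $\alpha\in(0,1]$, a scale $m$ and an internal horizon $\tau$. We say that the $s$-th pull of arm $i$ \emph{passes} if
\[
f_i(s)\ge m\,(s/\tau)^\alpha,
\]
and that it \emph{fails} otherwise. Algorithm~\ref{alg:ptrr} is Algorithm~1 of \cite{BGRS25}, with the sampling without replacement done in advance.

\begin{algorithm}[H]
\caption{$\PTRR_\alpha$ (Power-Thresholded Round Robin \cite{BGRS25})}\label{alg:ptrr}
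\begin{algorithmic}[1]
\REQUIRE scale $m$, internal horizon $\tau$
\STATE put the $k$ arms in a uniformly random order
\FOR{each arm in this order}
\STATE pull the arm until a pull fails, halting as soon as $T$ pulls have been made in total
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Competitive Ratio}\label{sec:ratio}

The last sentence of the following theorem, for $\alpha\in(\beta_I,1)$, is \cite[Theorem 3.5]{BGRS25}. The case $\alpha=1$ applies to every instance and gives the ratio $O(\sqrt k)$.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $I$ be an IMAB instance with $T>k$, and let $\alpha\in(0,1]$ satisfy $\alpha\ge\beta_I$. Then $\PTRR_\alpha$ with $\tau=T-k$ and $m=\frac{\tau}{T}f^*(T)$ earns
\[
\E[R]\ \ge\ \frac{m\tau}{(1+\alpha)^2\,k^{\alpha/(1+\alpha)}}\ \ge\ \frac{(1-k/T)^2}{(1+\alpha)^2}\cdot\frac{\OPT_T}{k^{\alpha/(1+\alpha)}}.
\]
In particular, if $T\ge2k$, then
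\[
\E[R]\ \ge\ \frac{1}{2^{\alpha+3}(1+\alpha)}\cdot\frac{\OPT_T}{(k+1)^{\alpha/(1+\alpha)}}.
\]
\end{theorem}

\begin{proof}
Put $p=1+\alpha$. Every pull of the best arm passes, because Remark~\ref{rem:le} and $(\tau/T)^\alpha\ge\tau/T$ give
\[
f^*(s)\ \ge\ f^*(T)\,(\tau/T)^\alpha\,(s/\tau)^\alpha\ \ge\ m\,(s/\tau)^\alpha .
\]
So the algorithm never leaves the best arm, and it makes all $T$ pulls. Each other arm fails at most once, so at least $\tau$ pulls pass.

Among the first $\tau$ passing pulls, let $x_j$ be the number made on the $j$-th arm of the random order, and let $y_j=x_j+\dots+x_k$. Thus $y_1=\tau$ and $y_{k+1}=0$. The first $x_j$ pulls of the $j$-th arm pass, so
\begin{equation}\label{eq:area}
R\ \ge\ \sum_{j=1}^k\sum_{s=1}^{x_j} m\,(s/\tau)^\alpha\ \ge\ \frac{m}{p\,\tau^\alpha}\sum_{j=1}^k x_j^p .
\end{equation}

Condition on the first $j-1$ arms of the order. They determine $y_j=\tau-x_1-\dots-x_{j-1}$. If $y_j>0$, the best arm is not among them, so it comes next with probability at least $1/k$, and then $x_j=y_j$. Hence
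\begin{equation}\label{eq:moment}
\E[y_j^p]\ \le\ k\,\E[x_j^p].
\end{equation}

The intervals $[y_{j+1},y_j]$ have lengths $x_j$ and tile $[0,\tau]$, so $\sum_j x_jy_j^\alpha$ is an upper Riemann sum for $\int_0^\tau u^\alpha\,du=\tau^p/p$. By H\"older's inequality with exponents $p$ and $p/\alpha$, and then by \eqref{eq:moment},
\begin{equation}\label{eq:holder}
\frac{\tau^p}{p}\ \le\ \sum_{j=1}^k\E[x_jy_j^\alpha]\ \le\ \sum_{j=1}^k\E[x_j^p]^{1/p}\,\E[y_j^p]^{\alpha/p}\ \le\ k^{\alpha/p}\sum_{j=1}^k\E[x_j^p].
\end{equation}

Together, \eqref{eq:area} and \eqref{eq:holder} give $\E[R]\ge m\tau/(p^2k^{\alpha/p})$, and $m\tau=(\tau/T)^2\,Tf^*(T)\ge(\tau/T)^2\,\OPT_T$. For the last claim, use $(\tau/T)^2\ge1/4$ and $4p\le 8\le2^{\alpha+3}$.
\end{proof}

We briefly compare this with the proof in \cite[Appendix B.1]{BGRS25}, which has six lemmas. The first two correspond to our opening display and to \eqref{eq:area}. The other four are (i) a recurrence for the reward in terms of the time and the number of arms left, (ii) the exact minimization of a convex function of the abandonment time, (iii) an inequality estimating that minimum, and (iv) the induction that combines them. All four are replaced by \eqref{eq:moment} and \eqref{eq:holder}. We never have to find the worst abandonment times, because the Riemann sum bound holds for all of them at once.

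\begin{remark}[Estimated parameters]
The proof of $\E[R]\ge m\tau/(p^2k^{\alpha/p})$ works for any integer $1\le\tau\le T-k$ and any $0\le m\le f^*(T)(\tau/T)^\alpha$. Since $p\le2$, it implies the bound $m\tau/(2p\,(k+1)^{\alpha/p})$ that \cite{BGRS25} use when $m$ or $T$ has to be estimated. It needs $\LE(\alpha)$ only for the best arm, and only nonnegative rewards from the others.
\end{remark}

The exponent in Theorem~\ref{thm:upper} cannot be improved. We include this known fact \cite[Theorem 3.6]{BGRS25} so that both halves of the $\Theta(k^{\beta/(1+\beta)})$ characterization can be read in one place.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $\beta\in(0,1]$ and $k,T\ge2$. For every randomized algorithm, even one that is told $T$ and $f^*(T)$, some instance with $\beta_I=\beta$ has
\[
\frac{\E[R]}{\OPT_T}\ \le\ (1+\beta)^2\,\bigl[\beta(1+\beta)\,k\bigr]^{-\beta/(1+\beta)}.
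\]
\end{theorem}

\begin{proof}[Proof Sketch]
Hide the curve $(s/T)^\beta$ among $k-1$ copies that stop growing after $d$ pulls. An algorithm can take at most $T/(d+1)$ arms beyond that point. Unless the hidden arm is one of them, no pull pays more than $(d/T)^\beta$. Appendix~\ref{app:lower} gives the full proof.
\end{proof}

We claim no novelty for this argument. The instances are those of \cite{BR25, BGRS25}. Counting the arms pulled \emph{more than} $d$ times is taken from \cite[Lemma 3.6]{Li26}, and it removes the rounding factor $3/2$ from the constant in \cite{BGRS25}.

\section{Conclusion}

The competitive ratio of $\PTRR_\alpha$ follows from comparing one moment of the time spent on each arm with the same moment of the time remaining. The random order enters only through \eqref{eq:moment}, so the argument may be useful for other rules that try options one at a time and never discard the right one. We have not tried to find the optimal constant, and we do not revisit the separate results of \cite{BGRS25} on sample complexity and best-arm identification.

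\appendix

\section{Additional Related Work}\label{app:related}

\textit{Improving Bandits.} The problem was introduced in \cite{HKR16}, and deterministic competitive ratios were studied in \cite{PNGK23}. The earlier analyses of thresholded round robin that we know of all go through the recurrence: \cite[Section 4]{BR25} for $\alpha=1$, and \cite[Appendix B.1]{BGRS25} and \cite[Appendix B.2]{Rav26} for general $\alpha$.

Li \cite{Li26} attains the ratio $\Theta(k^{\beta/(1+\beta)}+k/T)$ without knowing the scale, the exponent or the horizon, which Theorem~\ref{thm:upper} does not do. Li's analysis of a probe-and-commit algorithm \cite[Section 3.2]{Li26} is also short and avoids induction. It proves a correlation lemma for a random sample of arms, splits into cases according to whether a misleading arm was sampled, and balances the cases by choosing an integer sample size and probe length. That argument concerns a different algorithm and does not bound the reward of $\PTRR_\alpha$. Our proof has no cases to balance and no parameter to choose or round, since H\"older's inequality produces the exponent $\alpha/(1+\alpha)$ directly.

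\textit{Hardy-Type Inequalities.} Comparing powers of partial sums by telescoping and then applying H\"older's inequality is a classical device. It is the pattern of Elliott's proof of Hardy's inequality \cite{Ell26}; see also \cite[Theorem 326]{HLP52}. Display \eqref{eq:holder} follows this pattern. What we add is the moment comparison \eqref{eq:moment}, which makes the device apply to $\PTRR_\alpha$.

\section{Full Proof for the Lower Bound}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set
\[
z=[\beta(1+\beta)k]^{-1/(1+\beta)},\qquad d=\lfloor zT\rfloor,\qquad g(s)=(s/T)^\beta,\qquad h(s)=g(\min\{s,d\}).
\]
In the instance $I_i$, arm $i$ has curve $g$ and all other arms have curve $h$. Both curves are nondecreasing and concave. The curve $g$ satisfies $\LE(\beta)$ with equality, and $h$ satisfies it because $\min\{s,d\}\ge(s/T)\min\{T,d\}$. Since $T\ge 2$, the curve $g$ violates $\LE(\beta')$ at $s=1$ for every $\beta'<\beta$. So each $I_i$ has Concavity Envelope Exponent $\beta$.

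All of these instances have $f^*(T)=1$ and $\OPT_T=\sum_{s=1}^T g(s)\ge T/(1+\beta)$. On each of them the pull in round $t$ pays at most $g(t)$, so $R\le\OPT_T$ always.

Fix the algorithm's inputs and random coins, so that it becomes a fixed rule mapping histories to arms. Run this rule on $k$ copies of $h$, and let $D$ be the set of arms it pulls more than $d$ times. Then $|D|\le T/(d+1)\le1/z$. If $i\notin D$, the run on $I_i$ is identical to this run, so it earns at most
\[
Tg(d)\ \le\ Tz^\beta\ \le\ (1+\beta)z^\beta\,\OPT_T .
\]
The average of $R/\OPT_T$ over $i\in\{1,\dots,k\}$ is therefore at most
\[
\frac1{kz}+(1+\beta)z^\beta\ =\ (1+\beta)^2z^\beta ,
\]
where we used $1/(kz)=\beta(1+\beta)z^\beta$. The same bound holds after averaging over the coins, so some $I_i$ has $\E[R]/\OPT_T\le(1+\beta)^2z^\beta$.
\end{proof}

\end{document}
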